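# MINIMAX REGRET AND THE CRITICAL RISK FACTOR IN RISK SENSITIVE ADAPTIVE CONTROL OF MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete time Markov process with compact state and control spaces is controlled under a risk sensitive cost that is not conditioned on a learning period. The transition density is positive and continuous, and it is smooth in an unknown parameter. For every risk factor and horizon $n$, the minimax regret is bounded above and below by two problems of maximal variation of a martingale.

For minimal exponential families with a convex parameter set, the two bounds agree up to a constant multiplying the variation and an additive term $O(\log n)$. A self-optimizing control then exists exactly when a certain function of the parameter is convex, and every order of regret $n^\beta$, $0<\beta\le 1/2$, occurs.

Suppose that this function is smooth, that it loses convexity nondegenerately at an interior point when the risk factor crosses $\gamma_c$, and that the optimal control at that point is unique. Then, for the risk factors $\gamma_c+\kappa n^{-1/3}$, the minimax regret divided by $n^{1/3}$ converges. Up to two scale factors, the limit is the same function of $\kappa$ for all such models.

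## 1. INTRODUCTION

Let $E$ and $U$ be compact metric spaces, and let $(X_t,\ t\in\mathbb N)$ be a controlled Markov process in $E$. Its transition probability depends on an action in $U$ and on an unknown parameter $\alpha$ in a compact set $A\subset\mathbb R^d$. A control is a sequence $v=(v_t)$ in which $v_t$ is a $U$-valued Borel function of $X_0,\dots,X_t$. Put $\mathcal F_t=\sigma(X_0,\dots,X_t)$ and $Z_t=(X_t,v_t,X_{t+1})$. For a continuous function $c$ on $\mathcal Z=E\times U\times E$ and a risk factor $\gamma>0$, let $\lambda_\alpha$ be the infimum over controls of

$$J^\alpha(v)=\limsup_{n\to\infty}\frac1n\log E_x^\alpha\exp\Big(\gamma\sum_{t<n}c(Z_t)\Big).\tag{1}$$

A control is *self-optimizing* if $J^\alpha(v)=\lambda_\alpha$ for all $\alpha\in A$. Duncan, Pasik-Duncan and Stettner [6] constructed, for each $\varepsilon>0$, a control and a nonrandom time $T$ such that

$$\limsup_{n\to\infty}E_x^\alpha\,\frac1n\log E_x^\alpha\Big[\exp\Big(\gamma\sum_{t<n}c(Z_t)\Big)\,\Big|\,\mathcal F_T\Big]\le\lambda_\alpha+\varepsilon .\tag{2}$$

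The outer expectation in (2) is risk neutral. Thus a misleading initial sample is weighted by its probability alone, and not by the exponential of the cost that it causes. This risk is included in the *minimax regret*

$$R_n=\inf_v\,\max_{\alpha\in A}\Big\{\log E_x^\alpha\exp\Big(\gamma\sum_{t<n}c(Z_t)\Big)-n\lambda_\alpha\Big\},\tag{3}$$

in which the control may depend on $n$. The problem considered here is the following:

*Find the growth of $R_n$, and describe the transition at which self-optimizing controls cease to exist.*

In Section 2, the Bellman equation is studied for geometric mixtures of the transition densities. The densities are assumed to be positive, continuous, and smooth in $\alpha$. The equation is solved by the span contraction method of [5] and [6].

In Section 3, $R_n$ is bounded on both sides by the values of martingale problems (Theorem 1). No regularity of the optimal controls is required. One consequence is that a single control can satisfy (2) for every $\varepsilon$ only if a self-optimizing control exists. For a minimal exponential family with convex $A$, the bounds depend on one function $G$ on $A$. The regret is linear if $G$ is not convex. It is of exact order $n^{(r-2)/(2r-2)}$ if $G$ has a modulus of convexity of order $s^r$ with $r>2$.

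The variation of a martingale was used to estimate values of repeated games in [2], [14] and [4]. The first order condition in Corollary 1 resembles the half-space condition of [3], and the use of the minimax theorem is related to [1]. The exponent $(r-2)/(2r-2)$ also arises in stochastic optimization of uniformly convex functions [11].

In Section 4, the risk factor $\gamma_c$ at which $G$ loses convexity is examined. Under the smoothness, nondegeneracy and uniqueness conditions (B1) and (B2), the regret is $O(\log n)$ just below $\gamma_c$ and linear just above it. For $\gamma=\gamma_c+\kappa n^{-1/3}$ it is shown (Theorem 3) that

$$n^{-1/3}R_n\longrightarrow(\sigma^4/a)^{1/3}\,\Xi\big(b\kappa(a\sigma^2)^{-1/3}\big).$$

Here $a,b,\sigma$ are local characteristics of the model, and $\Xi$ is a positive function that does not depend on the model. After an initial period, the almost optimal controls use a maximum likelihood estimate that is biased toward small cost, an idea due to [12].

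For memoryless sources, universal strategies and phase transitions for exponential moments are discussed in [13], and the logarithmic minimax regret of risk sensitive coding is found in [16]. Bounds in risk sensitive reinforcement learning, such as [9], evaluate the exponential cost separately in each episode, so they are also risk neutral with respect to learning. Critical minimax laws for a different, continuous time adaptive problem appear in [10].

Theorems 1 and 3 are the main contribution of this paper, and no earlier result of either kind seems to be available for (3). Outside exponential families the two bounds of Theorem 1 need not agree. Noncompact state spaces, which are allowed in [6], are not treated.

## 2. RISK SENSITIVE CONTROL PROBLEMS FOR MIXTURES OF PARAMETERS

The following assumption is in force throughout.

**(A1)** The transition probability is $p(x,y,\alpha,v)\eta(dy)$, where $\eta$ is a fixed probability measure and $p>0$. The function $\log p$ has an extension to $E\times E\times\mathbb R^d\times U$ that is infinitely differentiable in $\alpha$ and, together with each $\alpha$-derivative, jointly continuous.

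*Remark.* For finite $A$, this requires only that $p$ be positive and continuous.

The supremum norm is $\|f\|$, and $\|f\|_{sp}=\sup f-\inf f$. The letter $C$ denotes positive constants that may change from line to line. They do not depend on $n$, the control or the initial state. Those in Lemmas 1–4 and Theorems 1 and 2 are also uniform for bounded $\gamma$. Under $P^\eta$, the variables $X_1,X_2,\dots$ are independent with law $\eta$. For a probability measure $\nu$, the inequalities of Jensen and Hoeffding give

$$\int f\,d\nu\le\log\int e^f d\nu\le\int f\,d\nu+\|f\|_{sp}^2.\tag{4}$$

**LEMMA 1.** *For $\varphi\in C(\mathcal Z)$ there is a unique pair $(\Lambda(\varphi),g_\varphi)\in\mathbb R\times C(E)$ such that $\int g_\varphi\,d\eta=0$ and*

$$\Lambda(\varphi)+g_\varphi(x)=\min_{v\in U}\log\int e^{\varphi(x,v,y)+g_\varphi(y)}\eta(dy).\tag{5}$$

*For $\varphi,\varphi'$ in a bounded set,*

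$$\min(\varphi'-\varphi)\le\Lambda(\varphi')-\Lambda(\varphi)\le\max(\varphi'-\varphi),\qquad\|g_{\varphi'}-g_\varphi\|\le C\|\varphi'-\varphi\|_{sp}.\tag{6}$$

*Proof.* Let $\mathcal T_\varphi g$ be the right side of (5) with $g$ in place of $g_\varphi$, and let $\|\varphi\|\le K$. Then $\|\mathcal T_\varphi g\|_{sp}\le2K$ for every $g$. Suppose $g$ and $g'$ have span at most $2K$. By Jensen's inequality, $\mathcal T_\varphi g(x)-\mathcal T_\varphi g'(x)$ lies between the integrals of $g-g'$ with respect to two probability measures, each at least $e^{-4K}\eta$. Hence $\mathcal T_\varphi$ is a span contraction with constant $1-e^{-4K}$, which gives existence and uniqueness.

The values of $\mathcal T_{\varphi'}g-\mathcal T_\varphi g$ lie between the extreme values of $\varphi'-\varphi$. Now (6) follows from $\Lambda(\varphi)=\lim n^{-1}\mathcal T_\varphi^n0$ and the contraction property. ∎

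Let $u_\varphi(x)$ be a minimizer in (5), Borel in $(\varphi,x)$. Define

$$\hat\varphi(x,v,y)=\varphi(x,v,y)+g_\varphi(y)-g_\varphi(x)-\Lambda(\varphi),$$

$$\Delta_\varphi(x,v)=\log\int e^{\hat\varphi(x,v,y)}\eta(dy),\qquad q_\varphi=e^{\hat\varphi-\Delta_\varphi}.$$

Then $\Delta_\varphi\ge0$, with equality at $v=u_\varphi(x)$, and $q_\varphi(x,v,\cdot)$ is a probability density. For $\varphi,\varphi'$ in a bounded set, $C^{-1}\le q_\varphi\le C$ and $\|\hat\varphi'-\hat\varphi\|\le C\|\varphi'-\varphi\|_{sp}$.

Put $L_n(\varphi)=\sum_{t<n}\varphi(Z_t)$. The terms with $g_\varphi$ telescope, so for every control

$$\log E^\eta e^{L_n(\varphi)}\ge n\Lambda(\varphi)-C.\tag{7}$$

For $v_t=u_\varphi(X_t)$, the left side is at most $n\Lambda(\varphi)+C$. In particular $\lambda_\alpha=\Lambda(\gamma c+\log p(\cdot,\cdot,\alpha,\cdot))$.

For $\alpha\in A$ and a probability measure $w$ on $A$, let

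$$\ell_\alpha=\gamma c+\log p(\cdot,\cdot,\alpha,\cdot)-\lambda_\alpha,\qquad\ell_w=\int\ell_\alpha\,w(d\alpha),$$

and let $\operatorname{Var}(w)$ be the trace of the covariance matrix of $w$. The set $\mathcal K$ of all $\ell_w$ is compact and convex in $C(\mathcal Z)$.

The expression in braces in (3) equals $\log E^\eta e^{L_n(\ell_\alpha)}$. As in [15], it is convenient to move the maximum inside:

$$\bar R_n=\inf_v\log E^\eta\exp\big(\max_\alpha L_n(\ell_\alpha)\big).$$

Since $\alpha\mapsto\ell_\alpha$ is Lipschitz and $A$ has a $(1/n)$-net with at most $Cn^d$ points,

$$\bar R_n-C\log(n+1)\le R_n\le\bar R_n.\tag{8}$$

For finite $A$, the term $C\log(n+1)$ can be replaced by $\log|A|$.

The map $\varphi\mapsto g_\varphi$ may have corners where the optimal control switches. The next lemma bounds their effect by a quantity that is summable along a martingale.

**LEMMA 2.** *There is a constant $C_0$ with the following property. Let $\varphi'$ be a finitely valued random element of $\mathcal K$ with mean $\varphi$, and put*

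$$D=Eg_{\varphi'}-g_\varphi,\qquad J=\Lambda(\varphi)-E\Lambda(\varphi')+C_0E\|\varphi'-\varphi\|_{sp}^2 .$$

*Then*

$$E\|\varphi'-\varphi\|_{sp}^2+|\Lambda(\varphi)-E\Lambda(\varphi')|+\int|D|\,d\eta\le CJ.$$

*Proof.* Use the action $u_\varphi(x)$ in the equation (5) for $\varphi'$, apply (4) and (6), and take expectations. If $C_0$ is large enough, this gives

$$D(x)\le\int D(y)\,q_\varphi(x,u_\varphi(x),y)\,\eta(dy)+J_0,\qquad J_0=J-E\|\varphi'-\varphi\|_{sp}^2 .$$

Since $q_\varphi\ge C^{-1}$ and $\int D\,d\eta=0$, the integral is at most $(1-C^{-1})\max D$. Therefore $0\le\max D\le CJ_0$. The assertion follows from $J_0\ge0$ and $\int|D|\,d\eta=2\int D^+d\eta$. ∎

A finitely valued martingale $(M_t)_{t\le n}$ in $\mathcal K$ can be written as $M_t=E[\ell_\alpha\mid M_0,\dots,M_t]$ with a random $\alpha$. It suffices to draw $\alpha$ from a measure $w$ with $\ell_w=M_n$. Let $w_t$ be the conditional law of $\alpha$ given $M_0,\dots,M_t$, and put $d_t^2=E\operatorname{Var}(w_t)$.

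**LEMMA 3.** *For $k<n$,* $\ \sum_{t=k}^{n-1}E\|M_{t+1}-M_t\|_{sp}^2\le Cd_k^2$.

*Proof.* Multiply $\log p$ by a smooth cutoff in $\alpha$ that equals one on $A$, and expand it in a Fourier series on a large cube. On $A$ this gives $\log p=\sum_{j\in\mathbb Z^d}f_j\,e_j(\alpha)$. Here $e_j$ has Lipschitz constant $C|j|$, and $\|f_j\|$ decreases faster than every power of $|j|$.

Put $N_t^j=\int e_j\,dw_t$. By the Cauchy–Schwarz inequality,

$$\|M_{t+1}-M_t\|_{sp}^2\le C\sum_j\|f_j\|\,|N_{t+1}^j-N_t^j|^2 .$$

Martingale increments are orthogonal, so $\sum_{t\ge k}E|N_{t+1}^j-N_t^j|^2\le E|e_j(\alpha)-N_k^j|^2\le C|j|^2d_k^2$. Summation over $j$ finishes the proof. ∎

## 3. ADAPTIVE CONTROL AND THE VARIATION OF MARTINGALES

For $f\in C(\mathcal Z)$ let

$$|f|_*=\inf_{u,k,k_0}\iint\big|f(x,u(x),y)+k(y)-k(x)-k_0\big|\,\eta(dx)\eta(dy),$$

where $u:E\to U$ is Borel, $k\in C(E)$ and $k_0\in\mathbb R$. This measures the fluctuation of $L_n(f)$ that no stationary control can remove. For a function $F$ on $C(\mathcal Z)$ let

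$$V_n(F)=\sup E\sum_{t<n}\big[\Lambda(M_t)+F(M_{t+1}-M_t)\big],$$

where the supremum is over finitely valued martingales in $\mathcal K$.

The lower bounds in Theorems 1 and 3 rest on the following change of measure.

**LEMMA 4.** *Fix a control. Let $(X_t)$ be adapted to a filtration $(\mathcal G_t)$, and let $(M_t)$ be a $(\mathcal G_t)$-martingale in $\mathcal K$. Suppose that $X_{t+1}$ has the conditional density $q_{M_t}(X_t,v_t,\cdot)$ given $\mathcal G_t$. Then $\log E^\eta\exp(\max_\alpha L_n(\ell_\alpha))$ is at least*

$$E\sum_{t<n}\Big[\Lambda(M_t)+\Delta_{M_t}(X_t,v_t)+(M_{t+1}-M_t)(Z_t)+(g_{M_{t+1}}-g_{M_t})(X_{t+1})\Big]-C.\tag{9}$$

*Proof.* By Jensen's inequality, the quantity to be estimated is at least $E\max_\alpha L_n(\ell_\alpha)$ minus the relative entropy of the law of $(X_1,\dots,X_n)$ with respect to $\eta^{\otimes n}$. By the chain rule and convexity, this entropy is at most $E\sum_t\log q_{M_t}(Z_t)$. Moreover,

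$$E\max_\alpha L_n(\ell_\alpha)\ge E\sum_tM_n(Z_t)=E\sum_tM_{t+1}(Z_t).$$

Inserting the definition of $q_{M_t}$ gives the sum in (9), plus the bounded term $g_{M_0}(X_0)-g_{M_n}(X_n)$. ∎

The main result of this section removes both the state and the control from the problem.

**THEOREM 1.** *If (A1) is satisfied, then there is a constant $C$ such that for all $n\ge1$*

$$V_n(C^{-1}|\cdot|_*)-C\log(n+1)\le R_n\le V_n(C\|\cdot\|_{sp})+C.$$

*The same holds for $\bar R_n$, with $C$ in place of $C\log(n+1)$.*

*Proof.* By (8) it suffices to consider $\bar R_n$.

*Upper bound.* Let $C_2$ be a constant to be chosen, and let $\Gamma_t(\varphi)$ be the supremum of

$$E\sum_{s=t}^{n-1}\big[\Lambda(M_s)+C_2\|M_{s+1}-M_s\|_{sp}\big]$$

over finitely valued martingales in $\mathcal K$ with $M_t=\varphi$. If $\varphi'$ is finitely valued with mean $\bar\varphi$, concatenation gives

$$\Gamma_t(\bar\varphi)\ge\Lambda(\bar\varphi)+E\big[C_2\|\varphi'-\bar\varphi\|_{sp}+\Gamma_{t+1}(\varphi')\big].\tag{10}$$

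Define the $\mathcal F_t$-measurable quantities

$$\Phi_t=\sup_{\varphi\in\mathcal K}\big[L_t(\varphi)+g_\varphi(X_t)+\Gamma_t(\varphi)\big],\qquad\Psi_t(\varphi')=L_t(\varphi')+g_{\varphi'}(X_t)+\Lambda(\varphi')+\Gamma_{t+1}(\varphi').$$

There is a constant $C_1$, independent of $C_2$, such that for every $\varphi\in\mathcal K$

$$\Phi_{t+1}=\sup_{\varphi'}\big[\Psi_t(\varphi')+\hat\varphi'(Z_t)\big]\le\hat\varphi(Z_t)+\sup_{\varphi'}\big[\Psi_t(\varphi')+C_1\|\varphi'-\varphi\|_{sp}\big].$$

The last supremum is continuous in $\varphi$ and in the past states and actions. Let $\varphi_t$ be a Borel minimizer of it over $\mathcal K$, and use the control $v_t=u_{\varphi_t}(X_t)$.

That supremum is unchanged if $\varphi'$ is replaced by a finitely valued random element and an expectation is taken. The resulting function is convex and continuous in $\varphi$, which ranges over a compact convex set, and it is affine in the law of $\varphi'$. By the minimax theorem [8], the minimum and the supremum can therefore be interchanged. After the interchange, take for $\varphi$ the mean $\bar\varphi$ of $\varphi'$. By (6),

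$$E\big[\Lambda(\varphi')+g_{\varphi'}(X_t)\big]\le\Lambda(\bar\varphi)+g_{\bar\varphi}(X_t)+CE\|\varphi'-\bar\varphi\|_{sp}.$$

Since $L_t$ is linear, (10) shows that the minimum is at most $\Phi_t$, provided $C_2\ge C_1+C$. Thus $\Phi_{t+1}\le\Phi_t+\hat\varphi_t(Z_t)$.

Because $\Delta_{\varphi_t}(X_t,v_t)=0$, the process $e^{\Phi_t}$ is a $P^\eta$-supermartingale. The upper bound follows, since $\Phi_n\ge\max_\alpha L_n(\ell_\alpha)-C$ and $\Phi_0\le V_n(C_2\|\cdot\|_{sp})+C$.

*Lower bound.* Fix a control and the law of a finitely valued martingale $M$. A process as in Lemma 4 is constructed step by step, with $\mathcal G_t=\sigma(M_s,X_s:s\le t)$.

Given $\mathcal G_t$, let $\varphi=M_t$, and let $\nu$ be the prescribed law of $M_{t+1}$ given $M_0,\dots,M_t$. Let $D$ and $J$ be as in Lemma 2 for this law. Put $q=q_\varphi(X_t,v_t,\cdot)\eta$ and $\Delta=\Delta_\varphi(X_t,v_t)$. For a function $f(\varphi',y)$ write

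$$f_1(\varphi')=\int f\,dq,\qquad f_2(y)=\int f\,d\nu,\qquad f_0=\iint f\,d\nu\,dq,\qquad f^\circ=f-f_1-f_2+f_0 .$$

Take $f(\varphi',y)=(\hat\varphi'-\hat\varphi)(X_t,v_t,y)$. Give $(M_{t+1},X_{t+1})$ the density $1+\frac18(\operatorname{sign}f^\circ)^\circ$ with respect to $\nu\otimes q$. This density lies in $[1/2,3/2]$, and the marginals are $\nu$ and $q$. Hence $M$ has the prescribed law and Lemma 4 applies.

The last two terms in the summand of (9) add up to $f(M_{t+1},X_{t+1})$ plus a function of $M_{t+1}$ alone. Their integral with respect to $\nu\otimes q$ is $\int D\,dq$. Their conditional expectation is therefore

$$\int D\,dq+\frac18\iint|f^\circ|\,d\nu\,dq.\tag{11}$$

Next $f^\circ$ is compared with $f$. Since $f_2(y)=D(y)-D(X_t)+\Lambda(\varphi)-\int\Lambda\,d\nu$, Lemma 2 gives

$$|f_0|\le\int|f_2|\,dq\le|D(X_t)|+CJ.$$

Also $\log\int e^f dq=\Delta_{\varphi'}(X_t,v_t)-\Delta\ge-\Delta$. By (4), $f_1(\varphi')\ge-\Delta-C\|\varphi'-\varphi\|_{sp}^2$, so

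$$\int|f_1|\,d\nu=f_0+2\int f_1^-d\nu\le f_0+2\Delta+CJ.$$

It follows that $\iint|f|\le\iint|f^\circ|+2\Delta+3|D(X_t)|+CJ$. By (11), the summand of (9) has conditional expectation at least

$$\Lambda(M_t)+\frac18\iint|f|\,d\nu\,dq-|D(X_t)|-CJ.$$

For $t\ge1$, condition on $\mathcal G_{t-1}$ and $M_t$. Then $\nu$, $D$ and $J$ are fixed, $v_t$ is a Borel function of $X_t$, and $X_t$ has a density between $C^{-1}$ and $C$. Consequently

$$E\iint|f|\,d\nu\,dq\ge C^{-1}E|M_{t+1}-M_t|_*,\qquad E|D(X_t)|\le C\,EJ.$$

The summand for $t=0$ is bounded. The sum of $EJ$ over $t$ is also bounded, because the terms with $\Lambda$ telescope and Lemma 3 applies to the others. This proves the lower bound. ∎

**COROLLARY 1.** *Assume (A1) and let $\Lambda^*=\max_{\mathcal K}\Lambda\ge0$. Then $n\Lambda^*-C\le R_n\le n\Lambda^*+C\sqrt n$, and the following are equivalent:*

(i) *$\Lambda^*=0$;*

(ii) *there is a self-optimizing control;*

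(iii) *there is one control that, for each $\alpha\in A$ and $\varepsilon>0$, satisfies (2) for some $T$.*

*Proof.* The upper bound follows from Theorem 1, Lemma 3 and the Cauchy–Schwarz inequality. For the lower bound, Hölder's inequality and (7) give

$$\int\log E^\eta e^{L_n(\ell_\alpha)}\,w(d\alpha)\ge n\Lambda(\ell_w)-C.\tag{12}$$

Under (i), use the controls of Theorem 1 on successive blocks of lengths $1,2,3,\dots$. The regret is then $o(n)$, so (ii) holds. Taking $T=0$ shows that (ii) implies (iii).

Assume (iii). Let $Y_{T,n}^\alpha$ be the random variable under the outer expectation in (2), minus $\lambda_\alpha$. By (7), $Y_{T,n}^\alpha\ge-C(T+1)/n$. By Jensen's inequality, its mean does not increase with $T$. Hence, for $\delta>0$, the quantity $\limsup_nP^\alpha_x(Y^\alpha_{T,n}>\delta)$ tends to zero as $T\to\infty$.

Fix $\alpha_1,\dots,\alpha_k$. On each $\mathcal F_T$ the measures $P_x^{\alpha}$ and $P^\eta$ have bounded mutual densities. So $T_1\le\dots\le T_k$ can be chosen successively such that

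$$\liminf_nP^\eta\big(Y_{T_j,n}^{\alpha_j}\le\delta\text{ for all }j\le i\big)>0,\qquad i=1,\dots,k.$$

By Markov's inequality, $P_x^{\alpha_j}(Y_{T_k,n}^{\alpha_j}>Y_{T_j,n}^{\alpha_j}+\delta)\le e^{-n\delta}$. For large $n$ there is thus a history of length $T_k$ on which $Y_{T_k,n}^{\alpha_j}\le2\delta$ for all $j$. Apply (12) to the control that continues this history. It gives $\Lambda(\ell_w)\le2\delta$ for every $w$ supported by $\alpha_1,\dots,\alpha_k$. Finitely supported measures are dense, so (i) holds. ∎

When $\Lambda^*=0$, the martingale problem gives finer estimates.

**THEOREM 2.** *Assume (A1), and let $r>2$ and $\delta>0$.*

(a) *If $\Lambda(\ell_w)\le\varepsilon\operatorname{Var}(w)-\delta\operatorname{Var}(w)^{r/2}$ for some $\varepsilon\ge0$ and all $w$, then*

$$\bar R_n\le C\big(n^{(r-2)/(2r-2)}+n\varepsilon^{r/(r-2)}\big),$$

*where $C$ depends on $r$ and $\delta$ but not on $\varepsilon$. If $\Lambda(\ell_w)\le-\delta\operatorname{Var}(w)$ for all $w$, then $\bar R_n=O(\log n)$.*

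(b) *For all $\alpha,\alpha'\in A$,*

$$R_n\ge C^{-1}\sqrt n\,|\ell_\alpha-\ell_{\alpha'}|_*+n\min_{0\le s\le1}\Lambda\big(s\ell_\alpha+(1-s)\ell_{\alpha'}\big)-C.$$

*Proof.* (a) By Lemma 3, the sum of $E\|M_{t+1}-M_t\|_{sp}$ over $k\le t\le\min(2k,n-1)$ is at most $C\sqrt{k+1}\,d_k$. Divide by $k+1$ and sum over $k$. Each $t$ receives weight at least $1/2$, so

$$\sum_{t<n}E\|M_{t+1}-M_t\|_{sp}\le C\sum_{k<n}\frac{d_k}{\sqrt{k+1}}.$$

By Jensen's inequality, $E\Lambda(M_k)\le\varepsilon d_k^2-\delta d_k^r$. Theorem 1 now gives

$$\bar R_n\le C+\sum_{k=1}^n\sup_{s\ge0}\big(Csk^{-1/2}+\varepsilon s^2-\delta s^r\big)\le C\sum_{k=1}^n\big(k^{-r/(2r-2)}+\varepsilon^{r/(r-2)}\big).$$

In the second case of (a), the $k$-th supremum is $C/k$.

(b) Restrict the parameter set to $\{\alpha,\alpha'\}$. The constants of Theorem 1 remain valid, and the loss in (8) is only $\log2$. Divide the segment from $\ell_\alpha$ to $\ell_{\alpha'}$ into $2\lceil2\sqrt n\rceil$ equal parts. Let $M$ be the symmetric random walk on the division points, started at the midpoint and stopped at the ends. By Kolmogorov's inequality it is stopped by time $n$ with probability at most $1/4$. Hence $\sum_tE|M_{t+1}-M_t|_*\ge C^{-1}\sqrt n\,|\ell_\alpha-\ell_{\alpha'}|_*$, and Theorem 1 applies. ∎

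The rest of the paper concerns minimal exponential families.

**(A2)** The set $A$ is convex and has more than one point. There are continuous functions $p_0>0$, $\xi$, $\psi$ and $k$ such that for $\alpha\in A$

$$p(x,y,\alpha,v)=p_0(x,v,y)\exp\big(\alpha\cdot\xi(x,v,y)-\psi(\alpha)+k(\alpha,y)-k(\alpha,x)\big),$$

and $|h\cdot\xi|_*>0$ for every nonzero $h\in\mathbb R^d$.

*Remark.* This covers the system $X_{t+1}=f(X_t,v_t)+\zeta_t$ on a torus, where $f$ is continuous and the noise belongs to a minimal exponential family of positive continuous densities. By the Perron–Frobenius theorem, it also covers an uncontrolled finite chain with an unknown positive transition matrix.

Put

$$\varphi_\alpha=\gamma c+\log p_0+\alpha\cdot\xi,\qquad G(\alpha)=\Lambda(\varphi_\alpha).$$

Then $G(\alpha)=\lambda_\alpha+\psi(\alpha)$ on $A$. The terms with $k$ change $L_n(\ell_\alpha)$ by a bounded amount and do not change $\Lambda$. They are dropped, so from now on $\ell_\alpha=\varphi_\alpha-G(\alpha)$. The preceding proofs apply to this family without change. If $w$ has mean $m$, then

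$$\Lambda(\ell_w)=G(m)-\int G\,dw.\tag{13}$$

Let $W_n(C)$ be the supremum of

$$E\sum_{t<n}\big[G(m_t)-G(m_n)+C|m_{t+1}-m_t|\big]$$

over finitely valued martingales $(m_t)$ in $A$. For $0<s\le\operatorname{diam}A$, let

$$\omega(s)=\min\Big\{G(\alpha)+G(\alpha')-2G\Big(\frac{\alpha+\alpha'}2\Big):\ \alpha,\alpha'\in A,\ |\alpha-\alpha'|=s\Big\}.$$

**COROLLARY 2.** *If (A1) and (A2) are satisfied, then*

$$W_n(C^{-1})-C\log(n+1)\le R_n\le W_n(C)+C.$$

*A self-optimizing control exists if and only if $G$ is convex on $A$. Otherwise $R_n/n$ has a positive limit. If $G$ is convex, then:*

(i) *$R_n=O(\log n)$ if $\omega(s)\ge C^{-1}s^2$;*

(ii) *$R_n\asymp n^{(r-2)/(2r-2)}$ if $\omega(s)\asymp s^r$ with $r>2$;*

(iii) *$R_n\asymp\sqrt n$ if $G$ is not strictly convex.*

*Proof.* Let $w,w'$ have means $m,m'$. By homogeneity and continuity, both $|\ell_w-\ell_{w'}|_*$ and $\|\ell_w-\ell_{w'}\|_{sp}$ are comparable to $|m-m'|$. The lower bound is thus Theorem 1 for $M_t=E[\ell_{m_n}\mid m_0,\dots,m_t]$. For the upper bound, represent $M$ by a random $\alpha$, which can be taken finitely valued by Carathéodory's theorem. Let $m_t$ be the mean of $w_t$ for $t<n$, and let $m_n=\alpha$. The last choice only increases the expected variation.

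The assertions about self-optimality and linear growth follow from (13) and Corollary 1.

Let $G$ be convex. Integrate the inequality

$$G(\alpha)-G(m)\ge2\big[G((\alpha+m)/2)-G(m)\big]+\omega(|\alpha-m|)$$

with respect to $w$, where $\omega(0)=0$. Jensen's inequality gives $\Lambda(\ell_w)\le-\int\omega(|\alpha-m|)\,w(d\alpha)$. The upper bounds in (i)–(iii) now follow from Theorem 2(a) and Corollary 1.

On a segment that attains $\omega(s)$, the chord of $G$ exceeds $G$ by at most $\omega(s)$. So Theorem 2(b) gives $R_n\ge C^{-1}s\sqrt n-n\omega(s)-C$. In (ii), take for $s$ a small multiple of $n^{-1/(2r-2)}$. In (iii), take $s$ with $\omega(s)=0$. ∎

*Example 1.* Let $E=\{-1,1\}$ with $\eta$ uniform, $A=U=[-1,1]$, $p=e^{\alpha y}/\cosh\alpha$, and $c(x,v,y)=|v|^r-vy$ with $r>2$. Then

$$G(\alpha)=\min_v\big[\log\cosh(\alpha-\gamma v)+\gamma|v|^r\big].$$

Uniform convexity of the two terms gives $\omega(s)\ge C^{-1}s^r$. The relations $G(0)=0$ and $G(\pm s/2)\le Cs^r$ give the reverse bound. For $c=-vy$, the function $G$ is convex and vanishes near zero. Thus every exponent in $(0,1/2]$ occurs.

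## 4. ADAPTIVE CONTROL WITH ESTIMATION AT THE CRITICAL RISK FACTOR

The dependence of $G$ on $\gamma$ is now taken into account. Let $\mu(\alpha,\gamma)$ be the smallest eigenvalue of the Hessian $\nabla^2G$ with respect to $\alpha$. In addition to (A1) and (A2), the following conditions are assumed for some $\gamma_c>0$ and some interior point $\alpha_c$ of $A$.

**(B1)** The function $G$ is of class $C^4$ in $(\alpha,\gamma)$ near $A\times\{\gamma_c\}$, and $\mu(\alpha,\gamma_c)>0$ on $A\setminus\{\alpha_c\}$. At $(\alpha_c,\gamma_c)$, the eigenvalue $\mu$ is zero and simple, the matrix $Q=\frac12\nabla^2\mu$ is positive definite, and $b=-\partial_\gamma\mu>0$.

**(B2)** At $(\alpha_c,\gamma_c)$, the minimum in (5) is attained at a unique point $u_c(x)$ for every $x$.

Let $e$ be a unit null vector of $\nabla^2G(\alpha_c,\gamma_c)$, and put $a=e^\top Qe$. Since $\alpha_c$ is an interior minimum of $\mu(\cdot,\gamma_c)$,

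$$\mu(\alpha_c+h,\gamma)=h^\top Qh-b(\gamma-\gamma_c)+o(|h|^2+|\gamma-\gamma_c|).\tag{14}$$

By Corollary 2, for fixed $\gamma$ near $\gamma_c$ the regret is $O(\log n)$ if $\gamma<\gamma_c$ and linear if $\gamma>\gamma_c$.

At $(\alpha_c,\gamma_c)$ one has $\nabla^3G(e,e,\cdot)=\nabla\mu=0$. Hence $\nabla^2G(\alpha_c+\theta e,\gamma)e=O(\theta^2+|\gamma-\gamma_c|)$. The component of $e$ orthogonal to the lowest eigenvector is of the same order, because the other eigenvalues are bounded away from zero. So (14) gives

$$e^\top\nabla^2G(\alpha_c+\theta e,\gamma)\,e=a\theta^2-b(\gamma-\gamma_c)+o(\theta^2+|\gamma-\gamma_c|).\tag{15}$$

From now on $\kappa\in\mathbb R$ is fixed, $n$ is large, and $\gamma=\gamma_c+\kappa n^{-1/3}$. Constants may depend on $\kappa$. By (B1),

$$\mu(\alpha,\gamma)\ge C^{-1}|\alpha-\alpha_c|^2-Cn^{-1/3}\quad\text{on }A.\tag{16}$$

Taylor's formula with integral remainder then gives

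$$G(\alpha)-G(m)-\nabla G(m)\cdot(\alpha-m)\ge C^{-1}|\alpha-m|^4-Cn^{-1/3}|\alpha-m|^2 .$$

By (13) and Theorem 2(a) with $r=4$, for this $\gamma$ and every horizon $k\ge1$,

$$\bar R_k\le C\big(k^{1/3}+kn^{-2/3}\big).\tag{17}$$

Write $g_\alpha,q_\alpha,\Delta_\alpha,u_\alpha$ for the objects attached to $\varphi_\alpha$. By (B2) and compactness, $u_c$ is continuous, and $u_\alpha\to u_c$ uniformly as $(\alpha,\gamma)\to(\alpha_c,\gamma_c)$. Let $q_c(x,y)$ be $q_{\alpha_c}(x,u_c(x),y)$ at $\gamma_c$, let $P_c$ be the corresponding transition operator, and let $\pi$ be its invariant measure.

Since $q_c\ge C^{-1}$, the operator $P_c$ is a span contraction, and its Poisson equation has continuous solutions for continuous centered data. Hence a function of the form $k(y)-k(x)-k_0$ can be added to $\xi$ so that

$$\int\xi(x,u_c(x),y)\,q_c(x,y)\,\eta(dy)=0\quad\text{for all }x.\tag{18}$$

This changes $G$ by a linear function and $L_n(\ell_\alpha)$ by a bounded amount. It does not change $\hat\varphi_\alpha$. So (18) is assumed. Put

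$$\sigma^2(x)=\int\big(e\cdot\xi(x,u_c(x),y)\big)^2q_c(x,y)\,\eta(dy),\qquad\sigma^2=\int\sigma^2(x)\,\pi(dx).$$

Then $\sigma>0$, because $|e\cdot\xi|_*>0$. Let $j\in C(E)$ solve

$$j(x)-P_cj(x)=\sigma^2(x)-\sigma^2.\tag{19}$$

**LEMMA 5.** *As $\alpha,\alpha'\to\alpha_c$ and $\gamma\to\gamma_c$,*

$$\|g_{\alpha'}-g_\alpha\|+|G(\alpha')-G(\alpha)|=o(|\alpha'-\alpha|).$$

*Proof.* Put $h=\alpha'-\alpha$ and $f=g_{\alpha'}-g_\alpha$, so that $\|f\|\le C|h|$. By (5), the number $f(x)+G(\alpha')-G(\alpha)$ lies between the values of

$$\log\int e^{h\cdot\xi(x,v,y)+f(y)}q_\alpha(x,v,y)\,\eta(dy)$$

at $v=u_{\alpha'}(x)$ and $v=u_\alpha(x)$. For both actions the density converges uniformly to $q_c$. By (4) and (18),

$$f-P_cf+G(\alpha')-G(\alpha)=o(|h|)$$

uniformly. Integration with respect to $\pi$ gives the assertion for $G$. The span contraction property and $\int f\,d\eta=0$ give it for $f$. ∎

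The limit problem is now introduced. Let $W$ be a standard Brownian motion, and define

$$\Xi(z)=\sup E\int_0^1\Big[s_t-\frac t2(\theta_t^2-z)s_t^2\Big]dt,\qquad\theta_t=\theta_0+\int_0^ts_u\,dW_u.\tag{20}$$

The supremum is over $\theta_0\in\mathbb R$ and bounded processes $s$ that are progressive for the filtration of $W$.

**LEMMA 6.** *The function $\Xi$ is finite, positive, nondecreasing and convex on $\mathbb R$.*

*Proof.* A small constant $s$ gives positivity. Each payoff is affine and nondecreasing in $z$, so only finiteness remains.

Put $d_t^2=E(\theta_1-\theta_t)^2$ and $f(\theta)=\theta^4/12-z\theta^2/2$. By Itô's formula and Fubini's theorem,

$$E\int_0^1\frac t2f''(\theta_t)s_t^2\,dt=\int_0^1E[f(\theta_1)-f(\theta_t)]\,dt\ge\int_0^1\Big(C^{-1}d_t^4-\frac z2d_t^2\Big)dt.$$

Also $E\int_t^{\min(2t,1)}|s_u|\,du\le\sqrt t\,d_t$. Dividing by $t$ and integrating gives $E\int_0^1|s_u|\,du\le C\int_0^1d_tt^{-1/2}dt$. Maximizing over $d_t$ for each $t$ yields $\Xi(z)\le C\int_0^1(t^{-2/3}+z^2)\,dt<\infty$. ∎

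Let $\Theta(S)$ be the supremum, over controls of the same kind, of

$$E\int_0^S\Big[\sigma s_t-\frac t2(a\theta_t^2-b\kappa)s_t^2\Big]dt.\tag{21}$$

Rescaling time by $S$ and $\theta$ by $(\sigma/a)^{1/3}S^{-1/6}$ gives

$$\Theta(S)=(\sigma^4S/a)^{1/3}\,\Xi\big(b\kappa S^{1/3}(a\sigma^2)^{-1/3}\big).\tag{22}$$

In particular $\Theta$ is continuous.

**PROPOSITION 1.** *If (A1), (A2), (B1) and (B2) are satisfied, then $\liminf_n n^{-1/3}\bar R_n\ge\Theta(1)$.*

*Proof.* In (21) it suffices to use simple controls. These are constant on the intervals of a finite partition, and each value is a bounded continuous function of $W$ at the partition points already reached. Indeed, any bounded control is a limit of uniformly bounded simple ones in all $L^p$, $p<\infty$, and the payoffs then converge. Fix a simple control $s$ and a point $\theta_0$.

For each $n$ take a control $v$ that attains $\bar R_n$ within $1$. Define a process recursively. Put $m_t=\alpha_c+n^{-1/6}\theta_t^ne$ with $\theta_0^n=\theta_0$, draw $X_{t+1}$ from $q_{m_t}(X_t,v_t,\cdot)$, and let

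$$\zeta_t=\sigma^{-1}\big(e\cdot\xi(Z_t)-E[e\cdot\xi(Z_t)\mid\mathcal F_t]\big),\qquad W_u^n=n^{-1/2}\sum_{t<un}\zeta_t,\qquad\theta_{t+1}^n=\theta_t^n+n^{-1/2}s_t^n\zeta_t .$$

Here $s_t^n$ is $s$ evaluated at time $t/n$ on the path $W^n$. It is replaced by zero once $|\theta_t^n|>n^{1/12}$. Thus $(m_t)$ is a martingale in $A$ that converges uniformly to $\alpha_c$. By Burkholder's inequality, every moment of $\max_t|\theta_t^n|$ is bounded in $n$. So the replacement occurs with probability tending to zero.

Apply Lemma 4 to $M_t=E[\ell_{m_n}\mid\mathcal F_t]$, and put $\nu_t=E[\zeta_t^2\mid\mathcal F_t]$. The third term of the summand in (9) has conditional mean $n^{-2/3}\sigma s_t^n\nu_t$. The fourth is $o(n^{-2/3})$ by Lemma 5. By (13),

$$E\sum_{t<n}\Lambda(M_t)=-E\sum_{t<n}(t+1)\big[G(m_{t+1})-G(m_t)\big].$$

Expanding this to second order and using (15) gives

$$\bar R_n\ge E\sum_{t<n}\Delta_{m_t}(X_t,v_t)+n^{-2/3}E\sum_{t<n}\Big[\sigma s_t^n-\frac t{2n}\big(a(\theta_t^n)^2-b\kappa\big)(s_t^n)^2\Big]\nu_t-o(n^{1/3}).\tag{23}$$

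The second term is $O(n^{1/3})$. By (17), so is the first. The functions $\Delta_{m_t}$ converge uniformly to a continuous function that vanishes only on the graph of $u_c$. Hence

$$\frac1nE\sum_{t<n}\operatorname{dist}(v_t,u_c(X_t))\to0.$$

Therefore $\nu_t-\sigma^2(X_t)/\sigma^2$ and $E[j(X_{t+1})\mid\mathcal F_t]-P_cj(X_t)$ tend to zero in $L^1$ on average over $t$. By (19) and the law of large numbers for bounded martingale differences, $n^{-1}\sum_{t<un}\nu_t\to u$ in probability for each $u\in[0,1]$.

The martingales $W^n$ thus have jumps $O(n^{-1/2})$ and predictable quadratic variations converging to $u$. By the martingale central limit theorem ([7], Theorem 7.1.4), they converge in law to $W$. Since $s$ is simple, $s^n$ and $\theta^n$ converge jointly with them. The moment bounds give uniform integrability. So the second term of (23), divided by $n^{1/3}$, converges to (21) with $S=1$. The first term is nonnegative, and the assertion follows. ∎

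The bias of the estimates is obtained from the following lemma.

**LEMMA 7.** *Let $\tau\in(0,1)$ and $\varepsilon>0$. There is a smooth function $\rho(t,\theta)$ on $[\tau,1]\times\mathbb R$, with each derivative bounded, such that the function*

$$B(t,\theta)=t(a\theta^2-b\kappa)-\partial_\theta^2\rho(t,\theta)$$

*has a positive infimum, and*

$$0\le\rho\le\Theta(1)+3\varepsilon,\qquad\partial_t\rho+\frac{\sigma^2}{2B}\le-\varepsilon.\tag{24}$$

*Proof.* Let $0<\delta<\tau$. Let $\rho^0(t,\theta)$ be the value of the problem with the integrand of (21) on $[t,1+\delta]$, started from $\theta$. Using $s=0$ on $[t,1+\delta]$ or on $[0,t]$ shows that $0\le\rho^0\le\Theta(1+\delta)$.

The function $\rho^0$ is a supremum of continuous payoffs. It is therefore an increasing limit of maxima of finitely many of them. Concatenating a constant $s$ with finitely many controls, and passing to the limit, gives

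$$\rho^0(t,\theta)\ge E\int_0^h\Big[\sigma s-\frac{t+u}2\big(a(\theta+sW_u)^2-b\kappa\big)s^2\Big]du+E\rho^0(t+h,\theta+sW_h).$$

Convolve this inequality with a product of even mollifiers, of radius $\delta$ in $t$ and $\delta^2$ in $\theta$. Let $\rho^1$ be the convolution of $\rho^0$, and define $B$ with $\rho^1$. Dividing by $h$ and letting $h\downarrow0$ yields

$$\partial_t\rho^1+\sigma s-\tfrac12s^2B^1\le0\quad\text{for all }s\in\mathbb R,$$

where $B^1=B+O(\delta^4)$ uniformly and $B^1$ does not depend on $s$. It follows that $B^1>0$ and

$$\sigma^2/(2B^1)\le-\partial_t\rho^1\le C/\delta .$$

Hence $B^1\ge C^{-1}\delta$. For small $\delta$, this gives $\inf B>0$ and $\sigma^2/(2B)\le-\partial_t\rho^1+C\delta^2$. By continuity of $\Theta$, the function $\rho=\rho^1+2\varepsilon(1-t)$ has the required properties when $\delta$ is small enough. ∎

Given $\tau$, $\varepsilon$ and the horizon $n$, the adaptive procedure has four steps.

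1. Choose $\rho$ by Lemma 7. With $l=Qe/a$, put
$$\theta(\alpha)=n^{1/6}\,l\cdot(\alpha-\alpha_c),\qquad\rho_t(\alpha)=n^{1/3}\rho(t/n,\theta(\alpha)).$$

2. Up to time $n_0=\lceil\tau n\rceil$, use the control of Theorem 1 for the horizon $n_0$.

3. For $n_0\le t\le n$, let $m_t$ maximize $H_t(\alpha)=L_t(\ell_\alpha)+\rho_t(\alpha)$ over $A$.

4. For $n_0\le t<n$, use $v_t=u_{m_t}(X_t)$.

Apart from bounded terms and terms that do not depend on $\alpha$, the function $H_t$ is the log-likelihood plus the bias $\rho_t(\alpha)-t\lambda_\alpha$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $\tau$ and $\varepsilon$ fixed. They are uniform in $t$ and in the trajectory.

**PROPOSITION 2.** *Assume (A1), (A2), (B1) and (B2). For large $n$ the maximizer in step 3 is unique, so the procedure is well defined. There are $\mathcal F_t$-measurable variables $\beta_t=O(1)$, vanishing unless $|m_t-\alpha_c|=O(n^{-1/6})$, with $\beta_{t+1}-\beta_t=o(1)$, such that $\Phi_t=H_t(m_t)+g_{m_t}(X_t)$ satisfies*

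$$\Phi_{t+1}-\Phi_t\le\hat\varphi_{m_t}(Z_t)+n^{-2/3}\Big[\beta_t\big((e\cdot\xi(Z_t))^2-\sigma^2\big)-\frac\varepsilon2+o(1)\Big].\tag{25}$$

*Proof.* Put

$$N_t(\alpha)=-\nabla^2H_t(\alpha)=t\nabla^2G(\alpha)-n^{2/3}\,\partial_\theta^2\rho(t/n,\theta(\alpha))\,ll^\top .$$

Let $K$ be a large constant. If $|\alpha-\alpha_c|\ge\frac12Kn^{-1/6}$, then (16) gives

$$h^\top N_t(\alpha)h\ge K'n^{2/3}|h|^2,\tag{26}$$

where $K'\to\infty$ as $K\to\infty$.

Now let $|\alpha-\alpha_c|\le2Kn^{-1/6}$. The Cauchy–Schwarz inequality gives $h^\top Qh\ge a(l\cdot h)^2$, so by (14)

$$n^{1/3}\mu(\alpha,\gamma)\ge a\theta(\alpha)^2-b\kappa-o(1).$$

Write $h=h_1e(\alpha)+h_2$, where $e(\alpha)=e+o(1)$ is the lowest unit eigenvector of $\nabla^2G(\alpha)$ and $h_2\perp e(\alpha)$. Since $l\cdot e=1$,

$$|(l\cdot h)^2-h_1^2|\le o(1)h_1^2+O(n^{1/6})|h_2|^2.$$

The other eigenvalues of $\nabla^2G(\alpha)$ are bounded away from zero. Therefore

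$$h^\top N_t(\alpha)h\ge n^{2/3}\big(B(t/n,\theta(\alpha))-o(1)\big)h_1^2+C^{-1}\tau n|h_2|^2.\tag{27}$$

By (26) and (27), $H_t$ is strongly concave on $A$, with modulus at least a positive multiple of $n^{2/3}$. So $m_t$ is unique. The function $H_{t+1}-H_t$ has Lipschitz constant $O(1)$, and hence $h=m_{t+1}-m_t$ is $O(n^{-2/3})$.

By optimality, $\nabla H_t(m_t)\cdot h\le0$. Taylor's formula therefore gives, for some $\tilde m$ between $m_t$ and $m_{t+1}$,

$$\Phi_{t+1}-\Phi_t\le\hat\varphi_{m_t}(Z_t)+Y_t+n^{-2/3}\big[\partial_t\rho(t/n,\theta(m_t))+o(1)\big],\tag{28}$$

where

$$Y_t=(\hat\varphi_{m_{t+1}}-\hat\varphi_{m_t})(Z_t)+(g_{m_{t+1}}-g_{m_t})(X_t)-\tfrac12h^\top N_t(\tilde m)h.$$

If $|m_t-\alpha_c|\ge Kn^{-1/6}$, then (6) and (26) give

$$Y_t\le C|h|-\tfrac12K'n^{2/3}|h|^2\le\tfrac\varepsilon2n^{-2/3},$$

once $K$ is fixed large enough.

Otherwise, Lemma 5 gives $Y_t=h\cdot\xi(Z_t)-\frac12h^\top N_t(\tilde m)h+o(n^{-2/3})$. Use (27) and maximize over $h_1$ and $h_2$. With $B_t=B(t/n,\theta(m_t))$, the result is

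$$Y_t\le n^{-2/3}\Big[\frac{(e\cdot\xi(Z_t))^2}{2B_t}+o(1)\Big].$$

Let $\chi$ be a Lipschitz function with values in $[0,1]$ that equals one on $[0,K]$ and zero on $[2K,\infty)$. Put $\beta_t=\chi(n^{1/6}|m_t-\alpha_c|)/(2B_t)$. These variables have the stated properties, and in both cases

$$n^{2/3}Y_t\le\beta_t(e\cdot\xi(Z_t))^2+\varepsilon/2+o(1).$$

By (24), $\partial_t\rho(t/n,\theta(m_t))\le-\beta_t\sigma^2-\varepsilon$. Thus (25) follows from (28). ∎

The asymptotic value of the regret and the almost optimality of the procedure can now be established.

**THEOREM 3.** *Let (A1), (A2), (B1) and (B2) be satisfied, and let $\gamma=\gamma_c+\kappa n^{-1/3}$ with $\kappa\in\mathbb R$. Then, for every initial state,*

$$\lim_{n\to\infty}\frac{R_n}{n^{1/3}}=\Big(\frac{\sigma^4}a\Big)^{1/3}\,\Xi\Big(\frac{b\kappa}{(a\sigma^2)^{1/3}}\Big)\in(0,\infty),$$

*where $\Xi$ is given by (20). The worst-case regret of the procedure of steps 1–4, divided by $n^{1/3}$, asymptotically exceeds this limit by at most $3\varepsilon+C\tau^{1/3}$, with $C$ independent of $\tau$ and $\varepsilon$.*

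*Proof.* By (22), the right side is $\Theta(1)$. The lower bound follows from Proposition 1 and (8).

For the upper bound put $\tilde\Phi_t=\Phi_t+n^{-2/3}\beta_tj(X_t)$. By (25), for $n_0\le t<n$,

$$\tilde\Phi_{t+1}-\tilde\Phi_t\le\hat\varphi_{m_t}(Z_t)+n^{-2/3}\Big[\beta_t\big((e\cdot\xi(Z_t))^2-\sigma^2+j(X_{t+1})-j(X_t)\big)-\frac\varepsilon2+o(1)\Big].$$

By step 4, $\exp\hat\varphi_{m_t}(X_t,v_t,\cdot)$ is a probability density. Where $\beta_t\ne0$, this density is $q_c(X_t,\cdot)+o(1)$, and $\operatorname{dist}(v_t,u_c(X_t))=o(1)$. The expression in square brackets is $O(1)$, and by (19) its mean under this density is $-\varepsilon/2+o(1)$. Hence (4) gives

$$\log E^\eta\big[e^{\tilde\Phi_{t+1}-\tilde\Phi_t}\mid\mathcal F_t\big]\le n^{-2/3}\big(-\varepsilon/2+o(1)\big)\le0$$

for large $n$. By (24),

$$\tilde\Phi_n\ge\max_\alpha L_n(\ell_\alpha)-O(1),\qquad\tilde\Phi_{n_0}\le\max_\alpha L_{n_0}(\ell_\alpha)+n^{1/3}(\Theta(1)+3\varepsilon)+O(1).$$

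The control of step 2 attains the bound (17) with $k=n_0$. Therefore

$$\log E^\eta\exp\big(\max_\alpha L_n(\ell_\alpha)\big)\le n^{1/3}\big(\Theta(1)+3\varepsilon+C\tau^{1/3}\big)+O(1).$$

Up to a bounded term, the left side bounds the regret of the procedure for every $\alpha$. Letting $\varepsilon$ and $\tau$ tend to zero completes the proof. ∎

*Example 2.* Let $E=\{-1,1\}^2$ with $\eta$ uniform, $A=[-1,1]$ and $U=[-3,3]$. For $y=(y_1,y_2)$, let

$$p=e^{\alpha y_1}/\cosh\alpha,\qquad c(x,v,y)=v^2/4-vy_1+y_2\cos v.$$

Then $G(\alpha)=\min_v[\log\cosh(\alpha-\gamma v)+f(v)]$, where $f(v)=\gamma v^2/4+\log\cosh(\gamma\cos v)$ and

$$f''(v)=\gamma\Big[\frac12-\cos v\,\tanh(\gamma\cos v)+\frac{\gamma\sin^2v}{\cosh^2(\gamma\cos v)}\Big].$$

Put $\gamma_c=\frac12\log3$, so that $\tanh\gamma_c=1/2$. For $\gamma<\gamma_c$ one has $f''>0$ on $U$. For $\gamma=\gamma_c$ the only zero of $f''$ is $v=0$.

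Thus, for $\gamma$ below or near $\gamma_c$, the minimized function has a positive second derivative in $v$. Its first derivative has opposite signs at $\pm3$. The minimizer $u$ is therefore unique, interior and smooth. It is strictly increasing in $\alpha$, it vanishes at $\alpha=0$, and

$$G''(\alpha)=\frac{f''(u)}{\gamma^2+f''(u)\cosh^2(\alpha-\gamma u)}.$$

At $\gamma_c$ one has $u=\alpha/\gamma_c+O(\alpha^3)$. Expansion shows that (B1) and (B2) hold with

$$\alpha_c=0,\qquad\sigma=1,\qquad a=\frac{2+9\gamma_c}{8\gamma_c^3},\qquad b=\frac3{4\gamma_c}.$$

Hence $R_n=O(\log n)$ for $\gamma<\gamma_c$, and $R_n\sim\Xi(0)(n/a)^{1/3}$ for $\gamma=\gamma_c$. For $\gamma$ slightly larger than $\gamma_c$, no self-optimizing control exists.

## REFERENCES

[1] J. Abernethy, A. Agarwal, P. L. Bartlett and A. Rakhlin, *A stochastic view of optimal regret through minimax duality*, Proc. 22nd Conference on Learning Theory, 2009.

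[2] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[3] D. Blackwell, *An analog of the minimax theorem for vector payoffs*, Pacific J. Math. 6 (1956), pp. 1–8.

[4] B. De Meyer, *The maximal variation of a bounded martingale and the central limit theorem*, Ann. Inst. H. Poincaré Probab. Statist. 34 (1998), pp. 49–59.

[5] G. B. Di Masi and Ł. Stettner, *Risk-sensitive control of discrete-time Markov processes with infinite horizon*, SIAM J. Control Optim. 38 (1999), pp. 61–78.

[6] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, *Risk sensitive adaptive control of discrete time Markov processes*, Probab. Math. Statist. 21 (2001), pp. 493–512.

[7] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[8] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), pp. 42–47.

[9] Y. Fei, Z. Yang, Y. Chen, Z. Wang and Q. Xie, *Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret*, arXiv:2006.13827.

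[10] C. Jia, *Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control*, arXiv:2609.33154.

[11] A. Juditsky and Yu. Nesterov, *Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization*, Stochastic Systems 4 (2014), pp. 44–80.

[12] P. R. Kumar and A. Becker, *A new family of optimal adaptive controllers for Markov chains*, IEEE Trans. Automat. Control 27 (1982), pp. 137–146.

[13] N. Merhav, *On optimum strategies for minimizing the exponential moments of a given cost function*, arXiv:1103.2882.

[14] J.-F. Mertens and S. Zamir, *The maximal variation of a bounded martingale*, Israel J. Math. 27 (1977), pp. 252–276.

[15] Yu. M. Shtarkov, *Universal sequential coding of single messages*, Problems Inform. Transmission 23 (1987), pp. 175–186.

[16] S. Yagli, Y. Altuğ and S. Verdú, *Minimax Rényi redundancy*, arXiv:1701.01103.
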